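# The Critical Nugget for Bayesian Dynamic Modeling of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-varying correlation matrix can be modeled by restricting a vector Gaussian process to the product of spheres that carries its Cholesky factor. Lan et al. (2020) introduced this prior, used it with a squared exponential kernel and a small numerical nugget $\delta$, and left its posterior contraction open. We show that the nugget decides the answer. With $N$ time points, random hyperparameters and $\delta\le N^{-2}$, the posterior is consistent at every continuous truth if and only if $\log(1/\delta)=o(\sqrt{N\log N})$. Without a nugget it concentrates on constant correlation matrices, whatever the truth. When $\log(1/\delta)=o(\sqrt N)$, it adapts to every smoothness $\alpha$ at the rate $(\log^2(1/\delta)/N)^{\alpha/(2\alpha+1)}$, which is sharp up to a power of $\log N$. With fixed hyperparameters the threshold drops to $\log(1/\delta)=o(\log N)$. For $\delta=N^{-\kappa}$ the first correlation is then forced to be the sine of a polynomial, and the critical degree is $2+4/\kappa$.

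## 1 Introduction

A direct way to build a prior for a constrained function is to take a Gaussian process (GP) and condition it to satisfy the constraint at every design point. For linear constraints the result is again Gaussian. For nonlinear constraints it is not, and the prior changes each time a design point is added. It is then unclear whether more data bring the posterior closer to the truth.

This work is motivated by the dynamic correlation model of Lan et al. (2020), developed for the study of brain connectivity. Each row of the Cholesky factor of a correlation matrix is a unit vector, and they give it a *unit-vector GP* prior obtained by such conditioning. Their experiments use the squared exponential kernel, an inverse-gamma scale, a log-normal correlation length and a nugget of $10^{-5}$. Their contraction theorem concerns an unconstrained covariance model, and they list the correlation model as future work.

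Existing theory does not cover this prior. For unconstrained regression, a fixed squared exponential GP is consistent, although it can be slow (van der Vaart and van Zanten, 2011). A random correlation length makes it adaptive (van der Vaart and van Zanten, 2009). Results for covariance processes use transformations of unconstrained GPs (Fox and Dunson, 2015; Lan, 2019; Li et al., 2019). Liu (2019) studies constraints of positive prior probability, and Chen et al. (2024) study a fixed number of nonlinear constraints. Here the number of constraints grows with the sample. Karvonen and Oates (2026) criticize the squared exponential kernel for its very small conditional variances, which also drive the effects found below.

The contributions of this paper are:

- (a.) a necessary and sufficient condition on the nugget for consistency of the hierarchical model;
- (b.) adaptive contraction rates, with a lower bound showing that their dependence on the nugget is real;
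- (c.) a proof that the posterior without a nugget reports no dynamics at all;
- (d.) for fixed hyperparameters, a second necessary and sufficient condition, and the critical polynomial degree of the correlations that can still be learned.

Section 2 presents the model and the theorems. Section 3 gives the main estimate and explains the thresholds. Section 4 discusses limitations. Complete proofs are in the supplementary material.

## 2 Structured Bayesian Modeling of Correlation Processes

Fix a dimension $D\ge2$ and a number of trials $M\ge1$. At times $t_j=j/N$ we observe independent vectors
$$Y_{ij}\sim\mathcal N_D(0,P_0(t_j)),\qquad i\le M,\ j\le N.$$
A *truth* $P_0$ is a continuous map from $[0,1]$ to the positive definite correlation matrices. Means and variances are known, as in Section 4.2.3 of Lan et al. (2020).

Rows $2,\dots,D$ of a Cholesky factor $L$ form a point $x$ of
$$X=\mathcal S^1\times\cdots\times\mathcal S^{D-1}\subset\mathbb R^d,\qquad d=\tfrac{D(D+1)}2-1,\qquad k:=\dim X=d-(D-1).$$
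Write $P(x)=LL^{\mathsf T}$, so that $P_{12}(x)=x_1$. Let $m\in X$ correspond to $L=I$, and let $\sigma$ be the uniform law on $X$. The parameter is $u=(u_1,\dots,u_N)\in X^N$. We write $u_0(t)$ for the factor of $P_0(t)$ with positive diagonal, and $\|a\|_N^2=N^{-1}\sum_j|a_j|^2$. Functions are evaluated at the design points when they appear in this norm.

### 2.1 Unit-Vector Gaussian Process Priors

Let $K_\rho(t,t')=\exp\{-(t-t')^2/2\rho^2\}$. For a nugget $\delta=\delta_N\ge0$, put
$$\Sigma=\gamma\,[K_\rho(t_i,t_j)]_{ij}+\delta I_N,\qquad \Lambda=\log(1/\delta),$$
with $\Lambda=\infty$ when $\delta=0$. Writing $u^a\in\mathbb R^N$ for the $a$-th coordinate of $u$, define
$$\varphi_{\gamma,\rho}(u)=(2\pi)^{-dN/2}|\Sigma|^{-d/2}e^{-E(u)/2},\qquad E(u)=\sum_{a=1}^d(u^a-m^a\mathbf 1)^{\mathsf T}\Sigma^{-1}(u^a-m^a\mathbf 1).$$

**Definition 1 (Priors).** The *fixed prior* is proportional to $\varphi_{\gamma,\rho}(u)\,\sigma^N(du)$, for constants $\gamma,\rho>0$. The *hierarchical prior* is proportional to
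$$\varphi_{\gamma,\rho}(u)\,\sigma^N(du)\,\pi(d\gamma)\,\pi(d\rho),$$
where $\pi(d\gamma)$ is inverse-gamma and $\pi(d\rho)$ is log-normal.

**Remark 1.** The hierarchical prior is normalized jointly in $(u,\gamma,\rho)$. For $\delta=0$ it gives exactly the full conditionals in Section 3.1 of Lan et al. (2020). For $\delta>0$ the nugget is added to the covariance kernel and is not multiplied by $\gamma$.

### 2.2 Consistency and Collapse

Limits of posterior probabilities are in probability under the truth, as $N\to\infty$.

**Definition 2.** The posterior is *consistent* if $\Pi(\|P(u)-P_0\|_N>\varepsilon\mid Y)\to0$ for all $\varepsilon>0$. It *freezes* if $\Pi(\max_{i,j}|u_i-u_j|\le1/N\mid Y)\to1$. It *collapses to degree $p$* if, for some $\eta_N\to0$ and with posterior probability tending to one, there is a real polynomial $\theta$ of degree at most $p$ with
$$\|P_{12}(u)-\sin\theta\|_N\le\eta_N,\qquad \|\theta'\|_\infty\le\eta_NN .$$

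The bound on $\theta'$ serves only to exclude aliasing. Freezing implies collapse to degree $0$.

**Proposition 2.1.** *Suppose that the posterior collapses to degree $p$ and that $\arcsin P_{0,12}$ is not a polynomial of degree at most $p$. Then $\Pi(\|P(u)-P_0\|_N>c\mid Y)\to1$ for some $c>0$.*

*Proof.* See Section A of the supplement. ∎

For example, collapse to any degree prevents the posterior from learning $P_{0,12}(t)=t/2$.

### 2.3 Posterior Contraction Theorems

**Theorem 2.1 (Critical nugget).** *Use the hierarchical prior with $0\le\delta\le N^{-2}$.*

1. *The posterior is consistent at every truth if and only if $\Lambda=o(\sqrt{N\log N})$.*
2. *If $\Lambda\ge\kappa\sqrt{N\log N}$ for some $\kappa>0$, then under every truth the posterior collapses to a finite degree. It freezes if $\kappa$ exceeds a constant depending on the model and the truth. In particular, it always freezes when $\delta=0$.*

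*Proof.* See Sections C and D of the supplement. ∎

**Theorem 2.2 (Contraction rate).** *Use the hierarchical prior with $\delta\le N^{-2}$ and $\Lambda=o(\sqrt N)$. For $\alpha>0$ let*
$$\varepsilon_N=(\Lambda^2/N)^{\alpha/(2\alpha+1)}.$$

1. *For every truth in the Hölder class $C^\alpha$, there is $C$ with $\Pi(\|P(u)-P_0\|_N>C\varepsilon_N\mid Y)\to0$.*
2. *There are a truth in $C^\alpha$, not depending on $N$, and $c>0$ with*
$$\Pi\big(\|P(u)-P_0\|_N>c\,\varepsilon_N(\log N)^{-2\alpha-2}\mid Y\big)\to1 .$$

*Proof.* See Section C of the supplement. ∎

**Remark 2.** The prior does not depend on $\alpha$. The choice $\delta=N^{-2}$ therefore attains the usual nonparametric rate $N^{-\alpha/(2\alpha+1)}$, up to a logarithm, for all $\alpha$ at once. The value $10^{-5}$ used by Lan et al. (2020) with $N=300$ is close to this choice.

**Theorem 2.3 (Fixed hyperparameters).** *Use the fixed prior with $\delta\to0$.*

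1. *The posterior is consistent at every truth if and only if $\Lambda=o(\log N)$.*
2. *Let $\kappa>0$. If $\delta\le N^{-\kappa}$, then under every truth the posterior collapses to degree $\lfloor2+4/\kappa\rfloor$. If $\delta=N^{-\kappa}$, it is consistent whenever $\arcsin P_{0,12}$ is a polynomial of degree less than $2+4/\kappa$.*
3. *If $\Lambda\ge\log^2N$, and in particular if $\delta=0$, then under every truth it collapses to degree $1$.*

*Proof.* See Section E of the supplement. ∎

**Remark 3.** Part 2 places no condition on the other entries of $P_0$. Reordering the variables can therefore turn a consistent posterior into an inconsistent one.

## 3 Effective Dimension of the Conditioned Prior

Let $\delta>0$, and let $f$ have $d$ independent centered GP coordinates with kernel $\gamma K_\rho$. Put $g_0=\int e^{-|x-m|^2/2\delta}\sigma(dx)$ and
$$\nu_{\gamma,\rho}(df,du)=\mathrm{GP}(df)\prod_{j=1}^N\frac{e^{-|u_j-m-f(t_j)|^2/2\delta}}{g_0}\,\sigma(du_j),\qquad \nu=\nu_{\gamma,\rho}\,\pi(d\gamma)\,\pi(d\rho).$$
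Integrating out $f$ gives $\varphi_{\gamma,\rho}\,\sigma^N$ times a constant that does not depend on $(\gamma,\rho)$. So $\nu_{\gamma,\rho}$ and $\nu$ are unnormalized versions of the two priors.

A *$(J,q)$-polynomial* is a function that is a polynomial of degree less than $q$ on each interval $((i-1)/J,i/J]$. Set
$$T=\Lambda\delta^{-1/2},\qquad r=2\sqrt{\delta T}.$$
Let $\mathcal F(S)$ be the set of $u\in X^N$ for which some $\mathbb R^d$-valued $(J,q)$-polynomial $v$ satisfies
$$\max_j|u_j-v(t_j)|\le r,\qquad Jq(q+\Lambda)\le S,\qquad\text{and either }J=1\text{ or }q\ge\Lambda/4 .$$

**Proposition 3.1.** *There is $c>0$ such that, for large $N$, $0<\delta\le N^{-2}$ and $S\le N\Lambda$,*
$$\nu(u\notin\mathcal F(S))\le2e^{-cS}+e^{-T/4}.$$

*Proof.* See Section B of the supplement. ∎

Conditioning thus charges about $\Lambda$ units of log prior mass for each polynomial coefficient. This supplies the complexity penalty that a log-normal hyperprior alone would lack.

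The thresholds can be understood as follows. A polynomial that moves appreciably while staying within $e^{-c\Lambda}$ of a sphere needs degree of order at least $\Lambda/\log\Lambda$. Motion therefore costs $\Lambda^2/\log\Lambda$, while the log-likelihood can pay order $N$. On the circle, each resolved feature needs about $\Lambda$ coefficients and costs about $\Lambda^2$, up to logarithms. This gives the effective sample size $N/\Lambda^2$.

## 4 Conclusion

For the squared exponential unit-vector GP, the nugget is part of the statistical model. A polynomially small nugget combined with random hyperparameters gives an adaptive procedure. Removing the nugget, or keeping it and fixing the hyperparameters, gives an inconsistent one.

We have taken the means and variances as known and the number of trials as fixed. The hierarchical theorems do not cover a prior renormalized separately for each $(\gamma,\rho)$, or a positive nugget proportional to $\gamma$. Theorem 2.3 leaves open the boundary case in which the degree equals $2+4/\kappa$.

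---

# SUPPLEMENTARY MATERIAL

Throughout, $N$ is large and $\ell=\log N$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $\delta$. When a proof splits into ranges of $\Lambda$, we argue along subsequences.

## A Auxiliary Results

We use the spherical coordinates of Pinheiro and Bates (1996), in which row $i$ is
$$(\sin\vartheta_1,\ \cos\vartheta_1\sin\vartheta_2,\ \dots,\ \cos\vartheta_1\cdots\cos\vartheta_{i-1}).$$
Together they define an entire map $\Theta:\mathbb C^k\to\mathbb C^d$ with $\Theta(0)=m$ and $\Theta(\mathbb R^k)=X$. It maps $(-\pi/2,\pi/2)^k$ diffeomorphically onto the factors with positive diagonal.

Every ball of radius $s$ has $\sigma$-measure at most $Cs^k$. Hence
$$\int e^{-|x'-x|^2/2s^2}\sigma(dx')\le Cs^k\qquad(x\in\mathbb R^d,\ s>0).\tag{A.1}$$

The reproducing kernel Hilbert space of $K_\rho$ consists of the functions $f(z)=e^{-z^2/2\rho^2}\sum_ia_iz^i$ with finite norm (Steinwart et al., 2006), where
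$$\|f\|_\rho^2=\sum_ii!\,\rho^{2i}|a_i|^2=\frac{1}{(2\pi)^{3/2}\rho}\int|\hat f(\xi)|^2e^{\rho^2\xi^2/2}d\xi .\tag{A.2}$$
We allow $a_i\in\mathbb R^d$. The Cauchy–Schwarz inequality gives $|f(z)|\le\|f\|_\rho\,e^{(\operatorname{Im}z)^2/\rho^2}$.

For $q$ points of $[0,1]$ with mutual distances at least $s$, the absolute coefficients of each Lagrange basis polynomial sum to at most
$$A_{q,s}=(4/s)^{q-1}/(q-1)!.\tag{A.3}$$
This is at most $C^q$ if $s\ge1/4q$. For each $q\le N$, the design contains $q$ equispaced points with $s\ge1/2q$.

### A.1 Evidence and tests

Let $U(v,\varepsilon)=\{u:\max_j|u_j-v(t_j)|\le\varepsilon\}$. The next lemma follows the scheme of Ghosal and van der Vaart (2007).

**Lemma A.1.** *For each truth there are $\varepsilon_0,C_0>0$ with the following properties. Let $\mu$ be a finite measure proportional to the prior, and let $\mathcal A$ be an event. Both may depend on $N$.*

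1. *If $\mu(\mathcal A)\le e^{-C_0N}\mu(U(m,\varepsilon_0))$, then $\Pi(\mathcal A\mid Y)\to0$.*
2. *Let $B\to\infty$, $\varepsilon=\sqrt{B/N}\to0$ and $\mu(U(u_0,\varepsilon))\ge e^{-B}$. If $\mu(\mathcal A)\le e^{-C_0B}$, then $\Pi(\mathcal A\mid Y)\to0$.*
3. *In the setting of part 2, let $\mu$ have total mass at most $e^B$. Suppose that $\mu(u\notin\mathcal F)\le e^{-C_0B}$ and that $\mathcal F$ is covered by $e^{CB}$ balls of $\|\cdot\|_N$-radius $C\varepsilon$. Then $\Pi(\|P(u)-P_0\|_N>C'\varepsilon\mid Y)\to0$ for some $C'$.*

*Proof.* The log-likelihood ratio against the truth has mean and variance $O(N)$ on $U(m,\varepsilon_0)$, and $O(N\varepsilon^2)$ on $U(u_0,\varepsilon)$. By Jensen's and Chebyshev's inequalities, the $\mu$-integral of the likelihood ratio is at least $e^{-CN}\mu(U(m,\varepsilon_0))$, respectively $e^{-CB}$, with probability tending to one. Its integral over $\mathcal A$ has expectation at most $\mu(\mathcal A)$. This proves parts 1 and 2.

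For part 3, consider a covering ball containing a point $u'$ for which $\Delta=P(u')-P_0$ has $\|\Delta\|_N>C'\varepsilon$. The statistic
$$N^{-1}\sum_j\langle\Delta_j,\ Y_{1j}Y_{1j}^{\mathsf T}-P_0(t_j)\rangle$$
has mean zero under the truth. For large $C'$, its mean is at least $\frac34\|\Delta\|_N^2$ under every $u$ in the ball. The summands have subexponential norm at most $C|\Delta_j|\le C$. By Bernstein's inequality, thresholding at $\frac12\|\Delta\|_N^2$ gives errors at most $2e^{-cC'^2B}$. Take the maximum of these tests and use the lower bound on the integrated likelihood ratio. ∎

### A.2 The squared exponential kernel

For a precision level $\Gamma$, define
$$H=\rho\sqrt\Gamma,\qquad\mathcal D=\mathcal D(\rho,\Gamma)=\frac{\Gamma}{\log(1+H)}.$$

**Lemma A.2.** *Let $W$ be the centered GP with kernel $K_\rho$ on $[0,1]$. The following hold with absolute constants, for all $\rho>0$ and $\Gamma\ge C$.*

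1. *There are $J,q\ge1$ with $Jq\le C(1+\mathcal D)$, $q\le C\Gamma$, and either $J=1$ or $q\ge\Gamma$, such that $W$ is uniformly within $e^{-\Gamma}$ of a $(J,q)$-polynomial outside an event of probability $J\exp(-e^{10\Gamma})$.*
2. *$\Pr(\|W\|_\infty\le e^{-\Gamma})\ge e^{-C\Gamma(1+\mathcal D)}$.*
3. *If $1\le q\le\min(N,c\mathcal D)$, some $q$ design points have a kernel matrix with $\lambda_{\min}\ge e^{-\Gamma/2}$.*
4. *The kernel matrix of $t_1,\dots,t_j$ has $\lambda_{\min}\ge N^{-CN}(1\vee\rho)^{-2(j-1)}$.*

*Proof.* Put $\bar H=1\vee H$, $b=\log(1+\bar H)$, $J=\lceil1/H\rceil$ and $q=\lceil40\Gamma/b\rceil$. These satisfy the stated bounds on $J$ and $q$. On a piece with left endpoint $t_*$, the Taylor series is
$$W(t)=\sum_ia_i\xi_i\,(J(t-t_*))^i,$$
where the $\xi_i$ are dependent standard normals, $a_0=1$, and
$$a_i=\frac{\sqrt{(2i-1)!!}}{i!\,(J\rho)^i}\le\Big(\frac{2e\Gamma}{i\bar H^2}\Big)^{i/2}.$$
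Thus $a_i\le e^\Gamma$ for all $i$. Since $b\le\bar H$, also $a_i\le e^{-bi/2}$ for $i\ge q$. If $|\xi_i|\le e^{bi/4}$ for all $i\ge q$, the tail of the series is at most $e^{-\Gamma}/2$. The probabilities that these conditions fail sum to at most $\exp(-e^{10\Gamma})$. This proves part 1.

For part 2, require in addition that $|\xi_i|\le e^{-3\Gamma}$ for $i<q$ on every piece. For centered jointly Gaussian variables, the probability of an intersection of symmetric interval events is at least the product of their probabilities (Šidák, 1967). Here that product is at least $2^{-J}(ce^{-3\Gamma})^{Jq}$.

For part 3, take $q$ equispaced points with spacing $s\ge1/2q$. Decreasing $\rho$ multiplies the kernel matrix entrywise by a correlation matrix. By Schur's product theorem, this cannot decrease $\lambda_{\min}$.

Suppose that $H\le2$. Restricting the spectral integral to $|\xi|\le\pi/s$, a standard device (compare Schaback, 1995), gives
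$$\lambda_{\min}\ge\sqrt{2\pi}\,(\rho/s)\,e^{-\pi^2\rho^2/2s^2}.$$
With the monotonicity just noted, $\lambda_{\min}\ge\exp\{-5(1\vee\rho/s)^2\}$. Since $\rho/s\le2\rho q\le4c\sqrt\Gamma$, the claim follows for small $c$.

Suppose that $H>2$. Interpolate arbitrary data by $e^{-t^2/2\rho^2}$ times a polynomial of degree less than $q$. The minimum-norm property of kernel interpolation, (A.2) and (A.3) give
$$\lambda_{\min}^{-1}\le q\,e^{1/\rho^2}A_{q,s}^2\,(1\vee q\rho^2)^{q-1}.\tag{A.4}$$
This is at most $\exp(\Gamma/4+Cq+2q\log H)\le e^{\Gamma/2}$.

Part 4 follows from (A.4) with $s=1/N$ when $\rho\ge1$, and from monotonicity when $\rho<1$. ∎

**Lemma A.3.** *Let $Q$ be an integer and $R=\rho\sqrt Q\ge2$. Suppose that $v$ is analytic on $|z|\le R$, real on the real axis, and satisfies $|v(z)|\le Ae^{(\operatorname{Im}z)^2/\rho^2}$ there. Then some $f$ satisfies*
$$\|f\|_\rho\le2AQ,\qquad\sup_{[0,1]}|f-v|\le2A(\sqrt e/R)^Q .$$

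*Proof.* The function $e^{z^2/2\rho^2}v(z)=\sum_ia_iz^i$ is bounded by $Ae^{|z|^2/2\rho^2}$. Cauchy's estimate on $|z|=\rho\sqrt i$ gives $i!\rho^{2i}|a_i|^2\le eA^2\sqrt i$ for $1\le i<Q$. On $|z|=R$ it gives $|a_i|\le Ae^{Q/2}R^{-i}$ for $i\ge Q$. Take $f=e^{-z^2/2\rho^2}\sum_{i<Q}a_iz^i$. ∎

### A.3 Prior mass

Let $g(x)=g_0^{-1}\int e^{-|x'-x|^2/2\delta}\sigma(dx')$.

**Lemma A.4.** *For small $\delta>0$, we have $g_0\ge c\delta^{k/2}$ and $g\le e^{C\delta}$.*

*Moreover, let $\gamma$ lie in a fixed compact subset of $(0,\infty)$, and let $4s\le\varepsilon\le1$ with $s$ and $\delta/\varepsilon^2$ sufficiently small. Suppose that, on $[0,1]$, the function $m+f_0$ is within $\varepsilon$ of a curve $v$ and within $s$ of $X$. Then, with $\Gamma=2\log(1/s)$,*
$$-\log\nu_{\gamma,\rho}(U(v,3\varepsilon))\le C\big\{\|f_0\|_\rho^2+\Gamma(1+\mathcal D(\rho,\Gamma))+Ns^2/\delta+N\delta/\varepsilon^2\big\}.$$

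*Proof.* Write the block of $x$ belonging to row $i$ as $r_ie_i$, with $|e_i|=1$. For a unit vector $e$,
$$|e-r_ie_i|^2=(r_i-1)^2+r_i|e-e_i|^2.$$
Let $I_i(\beta)$ be the spherical average of $\exp(-\beta|e-e_i|^2/2)$. Then $I_i(\beta)\asymp(1+\beta)^{-(i-1)/2}$, which gives the bound on $g_0$. It also gives
$$\beta|I_i'(\beta)|\le I_i(\beta/2)\le CI_i(\beta).\tag{A.5}$$
If $a=\operatorname{dist}(x,X)\le1/2$, it follows that
$$g(x)=e^{-a^2/2\delta}\prod_i\frac{I_i(r_i/\delta)}{I_i(1/\delta)}=e^{-a^2/2\delta+O(a)}\le e^{C\delta}.$$
If $a>1/2$, then $g(x)\le e^{-1/8\delta}/g_0\le1$.

For $a\le1/2$, (A.5) also shows that the normalized measure defining $g(x)$ has second moment at most $C\delta$ about the point $(e_i)_i$. If $a\le2s$, Markov's inequality therefore shows that the region $|x'-x|\le\varepsilon$ contributes at least $\exp(-Cs^2/\delta-C\delta/\varepsilon^2)$ to $g(x)$.

Apply this at $x=m+f(t_j)$ on the event $\|f-f_0\|_\infty\le s$. By the Cameron–Martin formula and symmetry, that event has probability at least $e^{-\|f_0\|_\rho^2/2\gamma}\Pr(\|f\|_\infty\le s)$. Lemma A.2(2), applied to each coordinate, finishes the proof. ∎

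### A.4 Polynomial angles

The following is a quantitative form of Hadamard's theorem on entire functions without zeros.

**Lemma A.5.** *Let $w=w_N$ be analytic and zero-free on $|z|\le R$, with $|w|\le e^A$ there and $|w|=1+o(1)$ uniformly on $[0,1]$. Suppose that $1\le A=o(N)$ and $A/R^{p+1}\to0$. Then $w=e^{i\theta}+o(1)$ uniformly on $[0,1]$, for a real polynomial $\theta$ of degree at most $p$ with $\|\theta'\|_\infty=o(N)$.*

*Proof.* By Carathéodory's inequality, the $j$-th Taylor coefficient of $\log w$ has modulus at most $4A/R^j$ for $j\ge1$. Truncate at degree $p$ and take imaginary parts. ∎

*Proof of Proposition 2.1.* If the conclusion fails, then along a subsequence there are polynomials $\theta_N$ of degree at most $p$ with $\|\theta_N'\|_\infty=o(N)$ and $\|\sin\theta_N-P_{0,12}\|_N\to0$. The derivative bound turns this into convergence in $L^2[0,1]$.

Suppose that $\|\theta_N'\|_\infty\to\infty$ along a further subsequence. Van der Corput's estimate for polynomial phases of bounded degree shows that $e^{i\theta_N}$ and $e^{2i\theta_N}$ tend weakly to zero. Then $\sin\theta_N$ tends weakly to zero while $\int\sin^2\theta_N\to1/2$. This contradicts strong convergence.

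So, modulo $2\pi$, a subsequence converges to a polynomial $\theta$ with $\sin\theta=P_{0,12}$. Since $|P_{0,12}|<1$, we get $\arcsin P_{0,12}=\pm\theta+\text{const}$, contrary to the hypothesis. ∎

## B Effective Dimension

For $0<\delta\le N^{-2}$ we have $\Lambda\ge2\ell$, and hence
$$T\ge2N\ell,\qquad r\le C\sqrt{\ell/N},\qquad r\le e^{-\Lambda/5}.\tag{B.1}$$

*Proof of Proposition 3.1.* Given $(\gamma,\rho,f)$, the total mass in $u$ is at most $e^{CN\delta}\le2$. Put $\Gamma=\log(\gamma/\delta)$. The event $\Gamma<\Lambda/4$ is the event $\gamma<\delta^{3/4}$, which has hyperprior probability at most $\exp(-c\delta^{-3/4})\le e^{-T}$. Assume from now on that $\Gamma\ge\Lambda/4$, and take $(J,q)$ from Lemma A.2(1). Then
$$Jq(q+\Lambda)\le C\Gamma(1+\mathcal D).$$

First suppose that $Jq(q+\Lambda)>S$. Select at least $c\min(N,1+\mathcal D)$ design points whose kernel matrix has $\lambda_{\min}\ge e^{-\Gamma/2}$. Lemma A.2(3) provides them, and a single point suffices when $\mathcal D$ is bounded.

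At each selected point, the conditional law of $f$ given its values at the earlier selected points is Gaussian with covariance $s^2I_d$, where $s^2\ge\gamma e^{-\Gamma/2}=\delta e^{\Gamma/2}$. By Gaussian convolution and (A.1), the conditional expectation of $g(m+f(t_j))$ is at most
$$\frac C{g_0}\Big(\frac\delta{\delta+s^2}\Big)^{d/2}(\delta+s^2)^{k/2}\le C\Big(\frac\delta{s^2}\Big)^{(d-k)/2}\le e^{-\Gamma/8}.$$
The unselected points together contribute a factor of at most $2$. Therefore
$$\nu_{\gamma,\rho}(X^N)\le2\exp\{-c\Gamma\min(N,1+\mathcal D)\}\le2e^{-cS},$$
where the last step uses $S\le N\Lambda\le4N\Gamma$.

Now suppose that $Jq(q+\Lambda)\le S$. Outside an event of probability $dJ\exp(-e^{10\Gamma})\le e^{-T}$, the function $m+f$ is within $\sqrt{d\gamma}\,e^{-\Gamma}\le\sqrt\delta$ of a $(J,q)$-polynomial. The event that $|u_j-m-f(t_j)|^2>\delta T$ for some $j$ has mass at most $2Ne^{-T/2}/g_0$. Outside these two events, $u\in\mathcal F(S)$. Integrating over $(\gamma,\rho)$ and adding the bounds proves the claim. ∎

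## C Posterior Contraction

The set $\mathcal F(S)$ is bounded and lies within $r$ of at most $S^2$ linear spaces of dimension at most $dS/\Lambda$. For $\Lambda\le S\le N$, it is therefore covered by $e^{CS\ell/\Lambda}\le e^{CS}$ balls of radius $r+1/N$. Take $S$ to be a large multiple of $B$. Lemma A.1, Proposition 3.1 and (B.1) then give the following criterion.

> **(C.1)** If $\Lambda\le B=o(N)$ and $\nu(U(u_0,\sqrt{B/N}))\ge e^{-B}$, then the posterior contracts at rate $\sqrt{B/N}$, and $\Pi(\mathcal F(AB)\mid Y)\to1$ for some constant $A$.

In this section Lemma A.4 is used with $\gamma\in[1,2]$, $s=\delta$ and $\Gamma=2\Lambda$. Its last two terms are then bounded whenever $N\varepsilon^2\ge1$.

### C.1 Sufficiency in Theorem 2.1

Fix $\varepsilon>0$. Choose a real polynomial map $\vartheta$, of degree at most $p$ with $p\ge1$, such that $\|\Theta(\vartheta)-u_0\|_\infty\le\varepsilon/2$. Constants may now depend on $\vartheta$. Let
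$$Q=\lceil8p\Lambda/\log\Lambda\rceil,\qquad R\in[\Lambda^{1/4p},2\Lambda^{1/4p}],\qquad\rho=R/\sqrt Q.$$
For $|z|\le R$ and $y=\operatorname{Im}z$, we have $|\operatorname{Im}\vartheta(z)|\le CR^{p-1}|y|$. Hence
$$|\Theta(\vartheta(z))-m|\le Ce^{CR^{p-1}|y|}\le C\exp(y^2/\rho^2+CR^{2p}/Q)\le Ce^{y^2/\rho^2}.$$
Lemma A.3 gives $f_0$ with $\|f_0\|_\rho\le CQ$ and $\|m+f_0-\Theta(\vartheta)\|_\infty\le\delta$.

Since $\rho\sqrt\Gamma\ge R$, we have $\mathcal D\le C\Lambda/\log\Lambda$. The chosen hyperparameters have prior mass at least $e^{-C\log^2\Lambda}$. Lemma A.4 yields
$$-\log\nu(U(u_0,3\varepsilon))\le C\Lambda^2/\log\Lambda .$$
The right side is $o(N)$ when $\Lambda=o(\sqrt{N\ell})$. This holds for every fixed $\varepsilon$, so (C.1) applies with $B/N\to0$ sufficiently slowly. ∎

### C.2 Upper bound in Theorem 2.2

Let $h=(\Lambda^2/N)^{1/(2\alpha+1)}$, so that $\varepsilon_N=h^\alpha$ and $N\varepsilon_N^2=\Lambda^2/h$. Extend the angles of $u_0$ to a compactly supported $\vartheta_0\in C^\alpha(\mathbb R)$.

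As in van der Vaart and van Zanten (2009, Lemma 4.3), take a real even kernel $\psi$ whose Fourier transform is smooth, compactly supported and equal to one near zero. Then $\vartheta_h=h^{-1}\psi(\cdot/h)*\vartheta_0$ is entire and is within $Ch^\alpha$ of $\vartheta_0$ on $\mathbb R$. Its $L^2$ and $L^\infty$ norms on the horizontal lines $|\operatorname{Im}z|\le h$ are uniformly bounded. The same is true of $v=\Theta(\vartheta_h)-m$. The Paley–Wiener theorem gives
$$\int|\hat v(\xi)|^2e^{2h|\xi|}d\xi\le C.$$

Define $f_0$ by restricting $\hat v$ to $|\xi|\le2\Lambda/h$. Then $\|f_0-v\|_\infty\le Ch^{-1/2}e^{-2\Lambda}\le\delta$.

Let $\rho\in[h/(2\sqrt\Lambda),\,h/\sqrt\Lambda]$. On the retained frequencies $\rho^2\xi^2/2\le2h|\xi|$, so (A.2) gives $\|f_0\|_\rho^2\le C/\rho$. Also $\mathcal D\le C\Lambda/h$, and these hyperparameters have prior mass at least $e^{-C\ell^2}$. By Lemma A.4,
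$$\nu(U(u_0,Ch^\alpha))\ge e^{-C\Lambda^2/h}.$$
Apply (C.1) with $B$ a large multiple of $\Lambda^2/h$. ∎

### C.3 Lower bound in Theorem 2.2

On the circle, the constraint reduces the number of free coefficients by a further factor of nearly $\Lambda$.

**Lemma C.1.** *If $S=o(N)$, then $\{P_{12}(u):u\in\mathcal F(S)\}$ is covered by $\exp\{C\ell^2(1+S/\Lambda^2)\}$ balls of $\|\cdot\|_N$-radius $C\sqrt{\ell/N}$.*

*Proof.* Let $v$ be a $(J,q)$-polynomial associated with $u$, and work on one piece $I$. Put $w=v_2+iv_1$, $w^*=v_2-iv_1$ and $G=ww^*-1$. At the design points in $I$ we have $|G|\le3r$. Markov's inequality for polynomial derivatives gives
$$\sup_I|G|\le3r+\frac{8Jq^2}N\sup_I|G|.$$
Since $Jq^2\le S=o(N)$, it follows that $\sup_I|G|\le6r$.

Substitute $t=t_I+(\cos\phi)/2J$, where $t_I$ is the midpoint of $I$. Then $w$ and $w^*$ are trigonometric polynomials in $\phi$ of degree less than $q$. A trigonometric polynomial of degree $q$ is bounded by $e^{q|\operatorname{Im}\phi|}$ times its supremum on the real line. On the strip $|\operatorname{Im}\phi|\le\eta:=\Lambda/20q$, we obtain from (B.1)
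$$|G|\le6re^{\Lambda/10}\le\tfrac12,\qquad|w|,|w^*|\le2e^{\Lambda/20}.$$
Thus $w$ has no zeros in the strip, and $|\log|w||\le\Lambda$ there.

The analytic function $\log w$ is even and $2\pi$-periodic, because for real $\phi$ it is a continuous function of $t$. By Carathéodory's inequality, its derivative is at most $C\Lambda/\eta\le Cq$ on the strip of half the width. Its $j$-th Fourier coefficient is therefore at most $Cqe^{-\eta|j|/2}$ for $j\ne0$. Truncating shows that $\arg w$ is within $1/N$ of a polynomial in $t$ of degree at most $C\ell q/\Lambda$. For a suitable branch, this polynomial is bounded by $CN$ on $I$.

Hence $P_{12}(u)$ is within $Cr+1/N$ of $\sin\theta$, where $|\theta|\le CN$ and $\theta$ lies in a linear space of dimension at most
$$J(1+C\ell q/\Lambda)\le C\ell(1+S/\Lambda^2).$$
Here we used $Jq\le S/\Lambda$ and the condition that $J=1$ or $q\ge\Lambda/4$. There are at most $N^2$ such spaces. Cover the bounded part of each at radius $1/N$. ∎

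We now construct the truth. Let $\psi\not\equiv0$ be smooth and supported in $(0,1)$, and let $\xi_{ib}$ be independent random signs. Let $P_0$ agree with the identity except for the symmetric pair of entries
$$P_{0,12}(t)=a\sum_{i\ge1}i^{-2}2^{-i\alpha}\sum_{b=0}^{2^i-1}\xi_{ib}\,\psi(2^it-b).$$
For small $a>0$, every realization is a truth in $C^\alpha$.

Choose a level with $2^i=o(N)$ and condition on all other levels. Two sign vectors that differ in at least a quarter of their entries give functions at $\|\cdot\|_N$-distance at least $c\,i^{-2}2^{-i\alpha}$. By Hoeffding's inequality, a ball of one third of that radius contains $P_{0,12}$ with probability at most $e^{-2^i/8}$.

Fix an integer $A$ and put $S=A\Lambda^2/h$. Take $2^i$ to be, within a factor of two, a large multiple of $\ell^2/h$. Then
$$i^{-2}2^{-i\alpha}\ge c_A\varepsilon_N\ell^{-2\alpha-2}\gg\sqrt{\ell/N}.$$
By Lemma C.1 and a union bound, the probability that $P_{0,12}$ lies within $c_A'\varepsilon_N\ell^{-2\alpha-2}$ of $P_{12}(\mathcal F(S))$ is at most $e^{-\ell^2}$. This is summable in $N$.

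By the Borel–Cantelli lemma, some realization avoids these neighborhoods for every $A$ and all large $N$. For this truth, Section C.2 and (C.1) show that the posterior concentrates on $\mathcal F(A\Lambda^2/h)$ for some $A$. The lower bound follows. ∎

## D Collapse and Freezing

We prove Theorem 2.1(2). Necessity in part 1 then follows from Proposition 2.1, applied along a subsequence to a truth with $P_{0,12}(t)=t/2$.

### D.1 The range $\kappa\sqrt{N\ell}\le\Lambda\le N^{5/2}$

Apply Lemma A.4 with $f_0=0$, $v=m$, $s=\delta$, $\gamma\in[1,2]$ and $\log\rho\in[\Lambda^{2/3},\Lambda^{2/3}+1]$. Here $\mathcal D\le2\Lambda^{1/3}$ and the hyperprior mass is at least $e^{-C\Lambda^{4/3}}$. Thus $\nu(U(m,\varepsilon_0))\ge e^{-C\Lambda^{4/3}}$.

Put $S=C(N+\Lambda^{4/3})$, with $C$ large and independent of $\kappa$. Then $S\le N\Lambda$ and $S=o(T)$. Proposition 3.1 and Lemma A.1(1) give $\Pi(\mathcal F(S)\mid Y)\to1$.

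Let $u\in\mathcal F(S)$, with associated $(J,q)$-polynomial $v$. For some $c_*>0$ independent of $\kappa$,
$$q\le S/\Lambda\le\min\{\Lambda/(c_*\kappa^2\ell),\ CN^{5/6}\}.$$
In particular $q<\Lambda/4$, so $J=1$ and $v$ is a single polynomial.

For any row, let $G$ be the sum of squares of the corresponding coordinates of $v$, minus one. It has degree less than $2q$, and $|G|\le3r$ on the design. Put $\beta=c_*\kappa^2/20$ and $R=N^\beta$. Interpolation at $2q$ equispaced design points, (A.3) and (B.1) give
$$\sup_{|z|\le R}|G(z)|\le e^{-\Lambda/5}(CR)^{2q}\le e^{-\Lambda/10+o(\Lambda)}\to0 .\tag{D.1}$$

For the row in $\mathcal S^1$, this shows that $w=v_2+iv_1$ has no zeros in the disk and that $|w|=1+o(1)$ on $[0,1]$. Interpolation also gives $\log|w|\le q\log(CR)\le CN^{5/6}\ell$ in the disk. Lemma A.5 yields collapse to any degree $p$ with $\beta(p+1)\ge1$.

If $\beta\ge2$, we use (D.1) for every row. Each coordinate of $v$ is then bounded by $2$ on $[-R,R]$. Bernstein's inequality for polynomials gives $|v'|\le Cq/R=o(1/N)$ on $[0,1]$. Since $r=o(1/N)$, the posterior freezes. ∎

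### D.2 The range $N^{5/2}\le\Lambda\le\infty$

We work directly with $\mu=\varphi_{\gamma,\rho}\,\sigma^N\,\pi(d\gamma)\,\pi(d\rho)$. Put
$$\lambda=\log(1\vee\rho),\qquad\omega=\tfrac12\log\gamma,\qquad F(\lambda,\omega)=\sum_{j=0}^{N-1}\min(j\lambda-\omega,\ \Lambda/2).$$

**Upper bound.** The density $\varphi_{\gamma,\rho}$ is a product of conditional Gaussian densities with covariances $s_j^2I_d$. Lemma A.2(4) gives
$$s_j^2\ge\max\big(\delta,\ \gamma N^{-CN}e^{-2(j-1)\lambda}\big).$$
Integrating successively over $u_N,\dots,u_1$ by (A.1), we obtain
$$\int\varphi_{\gamma,\rho}\,d\sigma^N\le C^N\prod_js_j^{-(d-k)}\le\exp\{(d-k)F(\lambda,\omega)+CN^2\ell\}.\tag{D.2}$$
The same bound holds with $2\Sigma$ in place of $\Sigma$. With $\omega_-=\max(-\omega,0)$, we also have
$$F(\lambda,\omega)\le F(\lambda,0)+N\omega_-,\qquad\int e^{(d-k)N\omega_-}\pi(d\gamma)\le e^{CN\ell}.\tag{D.3}$$
Since the log-normal law has all moments, $\mu$ is finite even when $\delta=0$.

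**Lower bound.** Let $\gamma\in[1,2]$ and $\rho\ge1$. The finite difference of order $j-1$ at $t_1,\dots,t_j$ has coefficient one on its last entry, so its variance bounds $s_j^2$. Hence $s_j^2\le C^N\max(\rho^{-2(j-1)},\delta)$ and
$$|\Sigma|^{-1/2}\ge e^{F(\lambda,0)-CN^2}.$$

Let $q=\#\{0\le j<N:j\lambda\le\Lambda/2\}$. Let $Q=C_1N$ for a large integer $C_1$, and $R=\rho\sqrt Q$. Consider the configurations
$$u_j=\Theta(\vartheta(t_j/R)+\zeta_j).$$
Here $\vartheta$ is an $\mathbb R^k$-valued polynomial of degree less than $q$ with coefficients in $[-N^{-2},N^{-2}]$. We take $\zeta_j=0$ for $j\le q$ and $\zeta_j\in[-\sqrt\delta,\sqrt\delta]^k$ for $j>q$.

These configurations lie in $U(m,\varepsilon_0)$. The linear map from the coefficients and the $\zeta_j$ to the angles is block triangular, with a Vandermonde block and an identity block. The set of configurations therefore has $\sigma^N$-measure at least
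$$e^{-CN^2\ell}\big(\rho^{-q(q-1)/2}\delta^{(N-q)/2}\big)^k=e^{-kF(\lambda,0)-CN^2\ell}.$$
When $\delta=0$ we have $q=N$, and the power of $\delta$ is absent.

Apply Lemma A.3 to $\Theta(\vartheta(z/R))-m$. It splits $u-m$ into a function of norm $O(N)$, a remainder with entries $O((\sqrt e/R)^Q)$, and a term with entries $O(\sqrt\delta)$. In the norm $\sqrt{E}$, these have size $O(N)$, $O(1)$ and $O(\sqrt N)$ respectively. The second estimate uses Lemma A.2(4) and large $C_1$. Thus $E(u)\le CN^2$, and
$$\mu(U(m,\varepsilon_0))\ge e^{-CN^2\ell}Z,\qquad Z:=\int_{\rho\ge1}e^{(d-k)F(\lambda,0)}\pi(d\rho).\tag{D.4}$$

**Three negligible events.** Put $\lambda_0=N^{3/2}/4$. Since $F$ increases in $\lambda$,
$$Z\ge\exp\{(d-k)F(2\lambda_0,0)-CN^3\}\ge1.$$
We bound three events using (D.2) and (D.3).

1. The event $\lambda\le\lambda_0$ has mass at most $Ze^{-cN^{7/2}}$, because $F(2\lambda_0,0)-F(\lambda_0,0)=\lambda_0N(N-1)/2$.
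2. The event $\{\lambda>\lambda_0,\ \omega\ge\lambda/2\}$ has mass at most $Ze^{-cN^{5/2}}$. Indeed, on this event $F(\lambda,\omega)\le F(\lambda,0)-\frac12\min(N\lambda,\Lambda/2)$.
3. The event $E(u)\ge N^3$ has mass at most $Ze^{-cN^3}$. Use $e^{-E/2}\le e^{-N^3/4}e^{-E/4}$ and (D.2) for $2\Sigma$.

By (D.4) and Lemma A.1(1), all three have vanishing posterior probability. Outside them, the Cauchy–Schwarz inequality gives
$$|u_i-u_j|^2\le E(u)(\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij})\le N^3(\gamma/\rho^2+2\delta)\le N^3(e^{-\lambda_0}+2\delta).$$
The posterior therefore freezes. This completes the proof of Theorem 2.1. ∎

## E Fixed Hyperparameters

Constants in this section may depend on $\gamma$ and $\rho$.

### E.1 Collapse

Suppose that $\delta\le N^{-\kappa}$, and use $\mu=e^{-E/2}\sigma^N$. By Lemma A.2(4), $\lambda_{\min}(\Sigma)\ge\delta_*:=\max(\delta,N^{-CN})$. On $U(m,\sqrt{\delta_*})$ we have $E\le N$. Therefore
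$$\mu(U(m,\varepsilon_0))\ge\exp\{-CN\min(\Lambda,N\ell)\}.$$
By Lemma A.1(1), the posterior concentrates on the event $E(u)\le V:=N\ell\min(\Lambda,N\ell)$.

The usual variational formula is
$$E(u)=\min_f\Big\{\gamma^{-1}\|f\|_\rho^2+\delta^{-1}\sum_j|u_j-m-f(t_j)|^2\Big\},$$
with exact interpolation when $\delta=0$. So there is $v=m+f$ with $\|f\|_\rho^2\le\gamma V$ and $\|u-v\|_N\le\eta:=\sqrt{\delta V/N}=o(1)$. Put $w=v_2+iv_1$ and $G=v_1^2+v_2^2-1$. These are entire, and
$$|w(z)|\le C\sqrt V\,e^{(\operatorname{Im}z)^2/\rho^2},\qquad|G(z)|\le CVe^{2|z|^2/\rho^2}.\tag{E.1}$$

At least half of the design points satisfy $|G|\le C\eta$. For $q=o(N)$, choose $q$ of these with spacing at least $1/4q$. Hermite's interpolation formula with contour $|\zeta|=\sqrt q$, together with (A.3), gives
$$\sup_{|z|\le R}|G(z)|\le\eta\,(CR)^q+V(CR/\sqrt q)^q\qquad(1\le R\le\sqrt q/2).\tag{E.2}$$

**Case $\Lambda<\ell^2$.** Here $V=N^{1+o(1)}$ and $\eta\le N^{-\kappa/2+o(1)}$. Let $p=\lfloor2+4/\kappa\rfloor$, and choose
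$$\frac1{p+1}<\beta<\frac\kappa{2(2+\kappa)},\qquad q\log q\sim(2+\kappa)\ell,\qquad R=q^\beta .$$
Both terms of (E.2) are at most $N^{\beta(2+\kappa)-\kappa/2+o(1)}\to0$. So $w$ is zero-free on the disk and has modulus $1+o(1)$ on $[0,1]$. By (E.1), $\log|w|\le Cq\log q=o(R^{p+1})$ on the disk. Lemma A.5 gives collapse to degree $p$.

**Case $\Lambda\ge\ell^2$.** Here $V\le N^3$ and $\eta\le e^{-\ell^2/3}$. Take $q=\lceil\ell^{3/2}\rceil$ and $R=c\sqrt q$ with $c$ small. Again (E.2) tends to zero, and now $\log|w|\le CR^2$ on the disk. Lemma A.5 gives degree $2$. It remains to remove the quadratic coefficient.

For any sequence of such functions $w$, define on the unit disk
$$\Phi_N(z)=R^{-2}\{\log w(Rz)-\log w(0)\}.$$
Since $\log V=o(R^2)$, (E.1) gives $\operatorname{Re}\Phi_N\le(\operatorname{Im}z)^2/\rho^2+o(1)$. These functions vanish at zero, so they form a normal family.

Any limit $\Phi$ has $\operatorname{Re}\Phi=0$ on the real segment and $\operatorname{Re}\Phi\le(\operatorname{Im}z)^2/\rho^2$ on both sides of it. Both partial derivatives of $\operatorname{Re}\Phi$ therefore vanish on the segment, which forces $\Phi\equiv0$. Hence $(\log w)''(0)=\Phi_N''(0)\to0$, and the posterior collapses to degree $1$.

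This proves part 3 of Theorem 2.3 and the collapse in part 2. With Proposition 2.1, it also proves necessity in part 1. ∎

### E.2 Consistency

Suppose that $\delta\to0$ and $\delta=N^{-\kappa+o(1)}$ with $\kappa\ge0$. Fix $\varepsilon>0$. Assume that $\arcsin P_{0,12}$ is within $\varepsilon/4$ of a real polynomial $\theta$ of degree at most $p$, where $p\ge2$ and $(p-2)\kappa<4$. This holds under the hypothesis of part 2. When $\kappa=0$, it holds for every truth.

**Rows $i\ge3$.** In a compact connected semisimple matrix group, loops with trigonometric polynomial entries are dense among smooth loops (Pressley and Segal, 1986, Proposition 3.5.3). A smooth curve in $\mathcal S^{i-1}$ lifts to $SO(i)$, and the lift extends to a smooth loop of period $2\pi$. So the rows $i\ge3$ of $u_0$ are jointly within $\varepsilon/4$ of sphere-valued trigonometric polynomials. These satisfy the hypothesis of Lemma A.3 with bounded $A$.

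**Row 2.** We use the filter polynomial of Butterworth (1930),
$$B_q(x)=\prod_{a=1}^q\big(1-xe^{-i\pi(2a-1)/2q}\big).$$
For real $x$, $|B_q(x)|^2=1+x^{2q}$. For $|x|\le1/2$,
$$\log B_q(x)=\frac{ix}{\sin(\pi/2q)}+O(q|x|^2).$$
Set $w_q(z)=B_q(\sin(\pi/2q)\,\theta(z))$. On $[0,1]$,
$$w_q=e^{i\theta}+O(1/q),\qquad0\le|w_q|^2-1\le(C/q)^{2q}.$$
Let row 2 be the pair of real polynomials $(v_1,v_2)$ with $v_2+iv_1=w_q$. With $Q=(p+4)q$, both are bounded by $(Cq^{p/2-1})^q$ on $|z|\le\rho\sqrt Q$.

**Prior mass.** Apply Lemma A.3 to the assembled curve minus $m$. The truncation error is at most $q^{-3q+o(q)}$. We obtain $f_0$ with
$$\|m+f_0-u_0\|_\infty\le\varepsilon,\qquad\operatorname{dist}(m+f_0,X)\le s=q^{-2q+o(q)},\qquad\|f_0\|_\rho^2\le q^{(p-2)q+o(q)}.$$
Choose $\tau>\kappa/4$ with $\tau(p-2)<1$, and let $q\log q\sim\tau\ell$. Then $s^2=o(\delta)$ and $\|f_0\|_\rho^2=o(N)$. The small-ball term in Lemma A.4 is $O(\ell^2)$. Hence, for every fixed $\varepsilon>0$,
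$$\nu_{\gamma,\rho}(U(u_0,3\varepsilon))\ge e^{-o(N)}.$$

**Sieve.** The total mass of $\nu_{\gamma,\rho}$ is at most $e^{CN\delta}$. Since $\|f'\|_\infty$ has Gaussian tails, the event $\|f'\|_\infty>N^{2/3}$ has mass at most $e^{-N}$. Splitting each exponent in the definition of $\nu_{\gamma,\rho}$ in half and using (A.1), we find that the event $\|u-m-f\|_N>\delta^{1/4}$ has mass at most $C^Ne^{-N/(4\sqrt\delta)}\le e^{-N}$.

Outside these events, $u$ is within $\delta^{1/4}+N^{-1/12}$ of a step function with $\lceil N^{3/4}\rceil$ equal pieces. This set is covered by $e^{CN^{3/4}\ell}$ balls of twice that radius. Lemma A.1(3), with $B/N\to0$ sufficiently slowly, gives consistency. This completes the proof of Theorem 2.3. ∎
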